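# OPTIMAL ACCURACY FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES WITH COMPUTATIONAL ERRORS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality whose mapping is strongly monotone on the whole space and bounded on a ball around the solution. Every step of an algorithm is perturbed by an error of norm at most $\delta$. The algorithm has exact memory and receives exact values of the mapping and of the projection residual, but it cannot read the errors or the iterates. In an infinite-dimensional Hilbert space, we show that the best worst-case asymptotic accuracy of a deterministic algorithm has order exactly $\delta^{3/8}$ as $\delta\to0$. For the subgradient method the order is $\delta^{1/3}$, and no deterministic algorithm improves on $\delta^{1/3}$ at an iteration prescribed in advance. The optimal asymptotic order becomes $\delta^{1/2}$ if the space has finite dimension at least two, or if the mapping is a subgradient of a convex function.

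2020 *Mathematics Subject Classification*: 47H05, 65K15, 90C60.

*Key words and phrases*: Computational error, Hilbert space, Lower bound, Monotone mapping, Variational inequality.

## 1. INTRODUCTION

Gradient-type methods with bounded nonsummable errors have a long history; see [7, 11, 12, 15]. Zaslavski [14] considered the subgradient method for a variational inequality in a Hilbert space, with an error of norm at most $\delta$ in every new iterate, and asked which set attracts the resulting sequences. For mappings that are bounded on bounded sets and strongly monotone with respect to the solution, he proved that the iterates eventually stay within $\epsilon$ of the solution. His conditions permit $\epsilon$ of order $\delta^{1/4}$. A routine estimate (Proposition 2.3) gives $\delta^{1/3}$, and we know of no better bound in the literature for this setting.

These exponents reflect the accumulation of errors over many short steps. However, a strongly monotone mapping is injective, so its values carry information about where the errors have taken the iterate. We ask how far an algorithm can use the mapping itself to correct errors that it never sees.

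Two related lines of work do not answer this question. For inexact oracles [2, 3, 13], the errors are in the answers and the iterates are known. In tracking problems [5, 16], the solution drifts, which resembles an error in the iterate, but the function may also change its shape. Here all answers come from one fixed mapping.

Let $(X,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, and let $B(x,r)$ denote a closed ball. Let $C\subset X$ be nonempty, closed and convex, with metric projection $P_C$. Fix positive numbers $\alpha,M,D,\delta$, put $R=M/\alpha$, and suppose that

$$R\ge 20D,\qquad \delta\le 10^{-7}D^3R^{-2}. \tag{1.1}$$

The first inequality can be arranged by increasing $M$. A *problem* consists of a mapping $f:X\to X$ and points $u_*\in C$, $x_0\in X$ such that

$$\langle f(x)-f(y),x-y\rangle\ge\alpha\|x-y\|^2\quad\text{for all }x,y\in X, \tag{1.2}$$

$$\langle f(u_*),u-u_*\rangle\ge0\quad\text{for all }u\in C, \tag{1.3}$$

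$$\|x_0-u_*\|\le D,\qquad f(B(u_*,4D))\subset B(0,M). \tag{1.4}$$

No continuity is assumed. Condition (1.2) is stronger than the hypothesis of [14], which involves only pairs containing $u_*$. A problem is *potential* if there is a convex function $F:X\to\mathbb R$ with $f(x)\in\partial F(x)$ for all $x$.

A *method* is a sequence of pairs of arbitrary $X$-valued functions $\Phi_k,\Psi_k$ of the history

$$H_k=\big(f(x_i),\ x_i-P_C(x_i)\big)_{i=0}^k .$$

It may depend on $\alpha,M,D,\delta$. A *run* is a sequence $\{x_k\}_{k=0}^\infty$ satisfying

$$x_{k+1}=x_k+\Phi_k(H_k)+e_k,\qquad \|e_k\|\le\delta, \tag{1.5}$$

and its *outputs* are the points $\hat x_k=x_k+\Psi_k(H_k)$. For $C=X$, the choice $\Phi_k=-\tau_kf(x_k)$, $\Psi_k=0$ gives the inexact subgradient method of [14]. The definition also allows momentum, extrapolation, averaging and unlimited memory.

Our main results are the following two theorems.

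**Theorem 1.1.** *Let $\epsilon=36R^{3/4}D^{-1/8}\delta^{3/8}$. There is a method such that, for every problem and every run,*

$$\|\hat x_k-u_*\|\le\epsilon$$

*for all integers $k\ge0$, with at most $(D/\delta)^{9/8}$ exceptions.*

**Theorem 1.2.** *Let $\dim X=\infty$ and $C=X$. For every method there are a problem and a run such that*

$$\limsup_{k\to\infty}\|\hat x_k-u_*\|\ge\tfrac1{10}R^{5/8}\delta^{3/8}.$$

The method of Theorem 1.1 stores a fixed number of vectors. Every second evaluation is made at an auxiliary point, which need not be near $u_*$. This point is pushed in the direction of $f$, rather than $-f$, until $\|f\|$ stops growing. It can then be held within a distance $r$ of order $\delta^{1/2}$ of a fixed position. The corrections needed to hold it reveal the accumulated error up to $O(r)$, and this yields accuracy of order $(r\delta)^{1/4}$.

In [14] the estimate holds from an index $k_0$ that is known in advance. The next theorem shows that Theorem 1.1 cannot be put in that form, and that the subgradient method does not attain the exponent $3/8$.

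**Theorem 1.3.** *Let $\dim X=\infty$ and $C=X$.*

(i) *For every method and every integer $k_0\ge0$ there are a problem and a run such that $\|\hat x_{k_0}-u_*\|\ge\frac1{10}(R^2\delta)^{1/3}$.*

(ii) *There is a problem on which the subgradient method, with any rule for choosing real step sizes, has a run such that $\limsup_k\|x_k-u_*\|\ge\frac1{10}(R^2\delta)^{1/3}$.*

The exponent $3/8$ requires both infinite dimension and the absence of a potential.

**Theorem 1.4.** (i) *If $\dim X<\infty$, there is a method such that $\limsup_k\|\hat x_k-u_*\|\le5(R\delta)^{1/2}$ for every problem and every run.*

(ii) *For arbitrary $X$ there is a method such that $\limsup_k\|\hat x_k-u_*\|\le10^4(R/D)(R\delta)^{1/2}$ for every potential problem and every run.*

(iii) *If $\dim X\ge2$ and $C=X$, then for every method there are a potential problem and a run such that $\limsup_k\|\hat x_k-u_*\|\ge\frac13(R\delta)^{1/2}$.*

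**Remark 1.** A method that could read $x_k$ exactly could cancel each error at the next step, as in compensated summation [4]. Lemma 2.4 would then give accuracy of order $\delta^{1/2}$. Thus it is essential in (1.5) that the errors are not observed.

**Remark 2.** The bounds in Theorems 1.1 and 1.2 differ by an absolute constant times $(R/D)^{1/8}$. We do not determine the exact dependence on $R/D$. No bound on the number of iterations is claimed in Theorem 1.4.

Several classical ideas enter the proofs. The observation that a monotone mapping oscillates little where its norm is almost maximal underlies Kenderov's theorems on generic continuity; see [10]. The step size $\tau$ in Section 3 is balanced as in Zinkevich's tracking bound [16]. The lower bounds combine the resisting oracle of Nemirovsky and Yudin [8] with the extension argument of [1, 6]. The function $W$ in Section 6 is the dual objective used in d.c. programming [9].

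Auxiliary results are collected in Section 2, and the four theorems are proved in Sections 3–6.

## 2. AUXILIARY RESULTS

For a given problem, define $G(x)=f(x)$ if $x\in C$, and

$$G(x)=f(x)+M\frac{x-P_C(x)}{\|x-P_C(x)\|}\quad\text{if }x\notin C.$$

A method can compute $G(x_k)$ from $H_k$.

**Lemma 2.1.** *If $x\in B(u_*,4D)$, then $\|G(x)\|\le2M$ and $\langle G(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2$.*

*Proof.* The first bound follows from (1.4). Put $y=P_C(x)$. By (1.2)–(1.4),

$$\langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2+\langle f(u_*),x-y\rangle\ge\alpha\|x-u_*\|^2-M\|x-y\|.$$

It remains to use the projection inequality $\langle x-y,x-u_*\rangle\ge\|x-y\|^2$. ∎

**Lemma 2.2.** *Let $\langle g,x\rangle\ge\alpha\|x\|^2$, $\|g\|\le L$, $\|x\|\le\beta$, $0<\tau\le\alpha\beta^2/L^2$ and $2\alpha\tau\le1$. Then $\|x-\tau g\|\le(1-\alpha\tau/2)\beta$.*

*Proof.* We have $\|x-\tau g\|^2\le(1-2\alpha\tau)\beta^2+\tau^2L^2\le(1-\alpha\tau)\beta^2$. ∎

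**Proposition 2.3.** *Let $\delta'>0$, $\epsilon=3(R^2\delta')^{1/3}\le D$ and $\tau=\alpha\epsilon^2/(4M^2)$. If $\|x_{k+1}-x_k+\tau G(x_k)\|\le\delta'$ for all $k$, then*

$$\|x_k-u_*\|\le\beta_k:=\max\{\epsilon,(1-\alpha\tau/4)^kD\}.$$

*Proof.* If the bound holds for $k$, then Lemmas 2.1 and 2.2 give $\|x_{k+1}-u_*\|\le(1-\alpha\tau/2)\beta_k+\delta'$. This is at most $\beta_{k+1}$, because $\delta'\le\alpha\tau\epsilon/4$. ∎

**Lemma 2.4.** *Let $x\in B(u_*,4D)$, $0<\eta\le R$ and $\|x-u_*-a\|\le\eta$. Then*

$$\|a-\eta M^{-1}G(x)\|^2\le(1-\eta/R)\|a\|^2+10\eta^2.$$

*Proof.* By Lemma 2.1, $\langle G(x),a\rangle\ge\frac\alpha2\|a\|^2-\alpha\eta^2-2M\eta$. Expand the square and use $\|G(x)\|\le2M$. ∎

The remaining lemmas serve the lower bounds. Put

$$Q(x,g)=\langle x,g\rangle-\|x\|^2.$$

Call a set $\Gamma\subset X\times X$ *admissible* if

$$Q(x-x',g-g')\ge0,\qquad\|g-2x\|\le1\qquad\text{for all }(x,g),(x',g')\in\Gamma.$$

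Given finitely many pairs $(x_j,g_j)$ and a probability vector $\lambda$, write $\bar x=\sum\lambda_jx_j$ and $\bar g=\sum\lambda_jg_j$. Since $Q$ is a quadratic form,

$$\sum_j\lambda_jQ(x-x_j,g-g_j)=Q(x-\bar x,g-\bar g)+\frac12\sum_{i,j}\lambda_i\lambda_jQ(x_i-x_j,g_i-g_j). \tag{2.1}$$

**Lemma 2.5.** *Let $x\in X$, and let $S\subset X$ be bounded, closed and convex. Suppose that for every probability vector $\lambda$ some $g\in S$ makes (2.1) nonnegative. Then there is $g\in S$ such that $Q(x-x_j,g-g_j)\ge0$ for all $j$.*

*Proof.* The map $g\mapsto(Q(x-x_j,g-g_j))_j$ is affine and weakly continuous, so the image of $S$ is compact and convex. If this image missed the nonnegative orthant, strict separation would give a vector $\lambda$ violating the assumption. ∎

**Lemma 2.6.** *Let $\Gamma$ be a nonempty admissible set whose distinct elements have distinct first coordinates. Then $\Gamma$ is contained in the graph of a mapping $f:X\to X$ whose graph is admissible.*

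*Proof.* By Zorn's lemma, $\Gamma$ lies in a maximal admissible set $\Gamma'$. Let $x\in X$, and take finitely many pairs from $\Gamma'$. For any $\lambda$, the vector $g=\bar g+2(x-\bar x)$ lies in $B(2x,1)$ and makes (2.1) nonnegative. By Lemma 2.5 and weak compactness, some $g\in B(2x,1)$ satisfies $Q(x-x',g-g')\ge0$ for all $(x',g')\in\Gamma'$. Hence $(x,g)\in\Gamma'$. Take for $f$ a selection of $\Gamma'$ that agrees with $\Gamma$. ∎

**Lemma 2.7.** *Let $E$ be a finite-dimensional subspace, and let $\xi_1,\dots,\xi_m\in E^\perp$ be orthonormal, with span $Z$. Let $x,\bar x\in E+Z$ and $\bar g\in E$. Put $b=\bar g-2\bar x$ and $h=\langle x-\bar x,\xi_1\rangle$. Suppose that $\|b\|\le1$ and that, for some $w>0$ and all $i$,*

$$0\le\langle\bar x,\xi_i\rangle\le\langle x,\xi_i\rangle\le w,\qquad\langle x-\bar x,\xi_i\rangle\le h. \tag{2.2}$$

*Then for all $\theta\in[0,1]$ and $\eta\ge0$ there is $g\in E+\mathbb R\xi_1$ such that*

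$$\|g-2x\|^2\le(1-\theta)\|b\|^2+4\theta mw^2+8mwh+\eta^2, \tag{2.3}$$

$$Q(x-\bar x,g-\bar g)\ge\eta h-\theta^2/4-mh^2. \tag{2.4}$$

*Proof.* Put $g=2P_Ex+(1-\theta)P_Eb+\eta\xi_1$. Since $\langle x,\xi_1\rangle\ge0$,

$$\|g-2x\|^2\le(1-\theta)\|P_Eb\|^2+4\|P_Zx\|^2+\eta^2.$$

Moreover, $\|P_Eb\|^2=\|b\|^2-4\|P_Z\bar x\|^2$. By (2.2), $\|P_Z\bar x\|^2\le mw^2$ and $\|P_Zx\|^2-\|P_Z\bar x\|^2\le2mwh$. This gives (2.3).

With $p=P_E(x-\bar x)$ we have $g-\bar g=2p-\theta P_Eb+\eta\xi_1$. Therefore

$$Q(x-\bar x,g-\bar g)=\|p\|^2-\theta\langle P_Eb,p\rangle+\eta h-\|P_Z(x-\bar x)\|^2,$$

and (2.4) follows. ∎

## 3. PROOF OF THEOREM 1.1

Put

$$r=8R(\delta/D)^{1/2},\qquad t=(\delta D)^{1/2}/M,\qquad\theta=2M^2r/D,\qquad\tau=(r\delta)^{1/2}/M,$$

and let $\gamma=\alpha t$, $\kappa=\alpha\tau$, $\epsilon_0=\epsilon/3$. Direct computation and (1.1) give

$$\gamma r=8\delta,\qquad t^2\theta=\gamma r^2/4,\qquad 3tM\le r\le D/9, \tag{3.1}$$

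$$3\kappa\le\gamma\le1/6,\qquad48r\delta\le\kappa\epsilon_0^2,\qquad12\delta\le\epsilon_0\le D. \tag{3.2}$$

We now define the method. Write $y_k=x_{2k}$, $z_k=x_{2k+1}$, $G_k=G(y_k)$ and $g_k=f(z_k)$. The method keeps vectors $d_k,q_k,p_k$, with $d_0=q_0=p_0=0$. At $y_k$ it takes the step $d_k$. At $z_k$ it takes the step $s_k-d_k$, where

$$s_k=\gamma q_k-2\tau G_k.$$

Call $k$ a *record* if $k=0$ or $\|g_k\|^2>\|p_k\|^2+\theta$. If $k$ is a record, put

$$p_{k+1}=g_k,\qquad\sigma_k=0,\qquad d_{k+1}=d_k-s_k+tg_k.$$

Otherwise put

$$p_{k+1}=p_k,\qquad\sigma_k=-t(g_k-p_k),\qquad d_{k+1}=d_k-s_k+\sigma_k.$$

In both cases put

$$q_{k+1}=(1-\gamma)q_k+\tau G_k+\sigma_k.$$

The outputs are $\hat x_{2k}=y_k$ and $\hat x_{2k+1}=z_k-d_k=y_k+e_{2k}$.

**Lemma 3.1.** *Let $p=f(\bar z)$, $g=f(z)$ and $v=z-\bar z-tp$. If $\|p\|\le M$, $\|g\|^2\le\|p\|^2+\theta$ and $\|v\|\le r$, then $\|v-t(g-p)\|\le r-2\delta$.*

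*Proof.* Put $\Delta=g-p$. The bound on $\|g\|$ says that $2\langle\Delta,p\rangle\le\theta-\|\Delta\|^2$. By (1.2), $\langle\Delta,v+tp\rangle\ge\alpha\|v+tp\|^2$. Hence

$$2\langle\Delta,v\rangle\ge t\|\Delta\|^2-t\theta+2\alpha\|v+tp\|^2\ge t\|\Delta\|^2-t\theta+\alpha\|v\|^2-2\alpha t^2M^2.$$

Together with (3.1), this yields

$$\|v-t\Delta\|^2\le(1-\gamma)\|v\|^2+t^2\theta+2\gamma t^2M^2\le(1-\gamma/2)r^2\le(r-2\delta)^2.\qquad ∎$$

For the analysis, put $h_0=x_0$. Let $h_{k+1}=z_k+tg_k$ if $k$ is a record, and $h_{k+1}=h_k$ otherwise. Set $v_k=y_k+d_k-h_k$. Then $v_0=0$, $z_k-h_k=v_k+e_{2k}$, and

$$v_{k+1}=\begin{cases}e_{2k+1}&\text{if }k\text{ is a record},\\ z_k-h_k+\sigma_k+e_{2k+1}&\text{otherwise}.\end{cases} \tag{3.3}$$

**Lemma 3.2.** *For all $k$ we have $\|v_k\|\le r-\delta$ and $z_k\in B(u_*,4D)$. The number of records is at most $1+D/(2r)$.*

*Proof.* Assume that $\|v_i\|\le r-\delta$ for $i\le k$ and that $z_i\in B(u_*,4D)$ for $i<k$. Then $\|z_i-h_i\|\le r$ for $i\le k$, and $\|g_i\|\le M$ for $i<k$.

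Each record after the first increases $\|p_i\|^2$ by more than $\theta$. Thus there are at most $1+M^2/\theta=1+D/(2r)$ records before $k$. Each of them moves $h_i$ by at most $r+tM\le2r$. Consequently,

$$\|z_k-u_*\|\le r+(D+2r)+D\le4D.$$

If $k$ is a record, then $\|v_{k+1}\|\le\delta\le r-\delta$. Otherwise apply Lemma 3.1 with $z=z_k$ and $\bar z=z_j$, where $j$ is the last record before $k$. By (3.3), we again obtain $\|v_{k+1}\|\le r-\delta$. This completes the induction. ∎

We turn to the points $y_k$. Put $\rho_k=z_k-h_k$ if $k$ is a record, and $\rho_k=0$ otherwise. By Lemma 3.2,

$$\sum_{k=0}^\infty\|\rho_k\|\le r+D/2. \tag{3.4}$$

In both cases of (3.3) we have

$$v_{k+1}=v_k+\sigma_k+e_{2k}+e_{2k+1}-\rho_k,\qquad y_{k+1}=y_k+s_k+e_{2k}+e_{2k+1}.$$

Define $w_k=v_k-q_k$ and $a_k=y_k-u_*-w_k$. Substitution gives

$$a_{k+1}=a_k-\tau G_k+\rho_k,\qquad w_{k+1}=(1-\gamma)w_k-\tau G_k+\zeta_k-\rho_k, \tag{3.5}$$

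where $\zeta_k=\gamma v_k+e_{2k}+e_{2k+1}$ and $\|\zeta_k\|\le10\delta$. Thus, apart from the finitely many records, the errors enter only the damped component $w_k$.

Put $V_k=(\|a_k\|^2+\|w_k\|^2)^{1/2}$, and suppose that $y_k\in B(u_*,4D)$. Expanding the square and using $\gamma\le1/6$ and $20\delta\|w_k\|\le\frac\gamma2\|w_k\|^2+200\delta^2/\gamma$, we obtain

$$\begin{aligned}\|(1-\gamma)w_k-\tau G_k+\zeta_k\|^2&\le(1-2\gamma+3\gamma^2)\|w_k\|^2-2\tau\langle G_k,w_k\rangle\\&\qquad+20\delta\|w_k\|+3\tau^2\|G_k\|^2+300\delta^2\\&\le(1-\gamma)\|w_k\|^2-2\tau\langle G_k,w_k\rangle+3\tau^2\|G_k\|^2+32r\delta.\end{aligned}$$

Add $\|a_k-\tau G_k\|^2$ to both sides. Since $a_k+w_k=y_k-u_*$, Lemma 2.1 bounds the sum by

$$V_k^2-2\kappa\|a_k+w_k\|^2-\gamma\|w_k\|^2+48r\delta.$$

By (3.2) and the inequality $2\|a_k+w_k\|^2\ge\|a_k\|^2-2\|w_k\|^2$, this is at most $(1-\kappa)V_k^2+\kappa\epsilon_0^2$. Hence (3.5) gives

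$$V_{k+1}\le\big((1-\kappa)V_k^2+\kappa\epsilon_0^2\big)^{1/2}+\sqrt2\|\rho_k\|.$$

For $U_k=\max\{V_k,\epsilon_0\}$ it follows that

$$U_{k+1}\le U_k-\tfrac\kappa2(U_k-\epsilon_0)+\sqrt2\|\rho_k\|. \tag{3.6}$$

We have $U_0\le D$ and $\|y_k-u_*\|\le\sqrt2U_k$. By (3.4), (3.6) and induction, $U_k\le2D$ and $y_k\in B(u_*,4D)$ for all $k$. So (3.6) always holds, and summing it gives

$$\sum_{k=0}^\infty(U_k-\epsilon_0)\le4D/\kappa.$$

Therefore $U_k>2\epsilon_0$ for at most $4D/(\kappa\epsilon_0)$ indices. For every other $k$, both $\hat x_{2k}$ and $\hat x_{2k+1}$ lie within $2\sqrt2\epsilon_0+\delta\le\epsilon$ of $u_*$. Finally,

$$\frac{8D}{\kappa\epsilon_0}=\frac{\sqrt8}{12}\Big(\frac DR\Big)^{1/4}\Big(\frac D\delta\Big)^{9/8}\le\Big(\frac D\delta\Big)^{9/8}.\qquad ∎$$

## 4. PROOF OF THEOREM 1.2

All our statements are invariant under rescaling $x$ and $f$. In the lower bounds we therefore assume that $\alpha=1$ and $M=R=2$. By (1.1), $\delta^{1/3}\le D/2\le1/20$. The following property holds.

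(P) If the graph of $f$ is admissible, $f(u_*)=0$ and $\|u_*\|,\|x_0\|\le\delta^{1/3}$, then $f,u_*,x_0$ form a problem.

Indeed, $\|f(x)\|\le1+2\|x\|\le1+9D\le2$ on $B(u_*,4D)$.

We first describe a construction that is also used in Section 5. Fix a method, a unit vector $e$, and numbers $c_{k,i}$, of which finitely many are nonzero for each $k$. We choose orthonormal vectors $\xi_i$ and answers $g_k$. Let $s_k$ be the step of the method after the answers $g_0,\dots,g_k$, and put

$$E_k=\operatorname{span}\{e,\xi_0,\dots,\xi_{k-1},s_0,\dots,s_{k-1}\}.$$

We require that

$$\xi_k\perp E_k,\qquad g_k\in E_k+\mathbb R\xi_k,\qquad x_k=\sum_{j<k}s_j+\sum_ic_{k,i}\xi_i. \tag{4.1}$$

The point $x_k$ involves vectors $\xi_i$ with $i>k$, which must be orthogonal to later steps. We handle this as follows. At stage $k$, take a provisional orthonormal sequence $\xi_k,\xi_{k+1},\dots$ in $E_k^\perp$. Choose $g_k$, and fix $\xi_k$ and $g_k$ permanently.

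Each of the vectors $e,x_0,\dots,x_k,g_0,\dots,g_k$ is then a fixed element of $E_k+\mathbb R\xi_k$ plus a fixed combination of the $\xi_i$, $i>k$. Their inner products do not change when $\{\xi_i\}_{i>k}$ is replaced by any other orthonormal sequence orthogonal to $E_k+\mathbb R\xi_k$. Thus all inequalities established at stage $k$ hold for the final vectors.

Now put

$$N=\lfloor1/(5\sqrt\delta)\rfloor,\qquad v=\delta/\sqrt N,\qquad w=Nv,\qquad\epsilon=(w/8)^{1/2},\qquad u^\pm=\pm\epsilon e,$$

$$c_{k,i}=v\min\{N,\max\{N+k-i,0\}\}.$$

Then $x_{k+1}-x_k-s_k=v\sum_{i=k+1}^{k+N}\xi_i$, which has norm $\delta$. Since $1/10\le N\sqrt\delta\le1/5$,

$$Nw^{2/3}=(N^2\delta)^{2/3}\le1/8,\qquad\delta^{3/8}/6\le\epsilon\le\delta^{1/3},\qquad\|x_0\|\le N\delta\le\delta^{1/3}. \tag{4.2}$$

We choose the answers so that both sets

$$\Gamma^\pm=\{(x_k,g_k):k\ge0\}\cup\{(u^\pm,0)\}$$

are admissible. Suppose that this has been achieved for the indices $j<k$. We verify the hypothesis of Lemma 2.5 with $x=x_k$,

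$$S=B(2x_k,1)\cap(E_k+\mathbb R\xi_k),$$

and the pairs $(x_j,g_j)$, $j<k$, together with $(u^+,0)$ and $(u^-,0)$.

Let $\lambda$ be a probability vector. Denote the weights of the last two pairs by $\mu_+$ and $\mu_-$, and put $\mu=\mu_++\mu_-$. Only these two pairs can contribute negatively to the double sum in (2.1). Hence the last term of (2.1) is at least

$$-4\epsilon^2\mu_+\mu_-\ge-\mu^2w/8. \tag{4.3}$$

By convexity, $b=\bar g-2\bar x$ satisfies $\|b\|^2\le1-\mu+4\epsilon^2\mu\le1-\mu/2$.

For $j<k\le i<k+N$, relation (4.1) gives $\langle x_j,\xi_i\rangle\ge0$ and

$$\langle x_k-x_j,\xi_i\rangle=v\min\{k-j,N+k-i\},\qquad\langle x_k-u^\pm,\xi_i\rangle=v(N+k-i). \tag{4.4}$$

Both expressions are largest at $i=k$. Thus Lemma 2.7 applies with $E=E_k$ and the $N$ vectors $\xi_k,\dots,\xi_{k+N-1}$, and $\mu w\le h\le w$. Use it with

$$\theta=h^{2/3}\le1/8,\qquad\eta=\tfrac12(\theta+\mu)^{1/2}.$$

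By (4.2), $4\theta Nw^2+8Nwh\le12Nw^{4/3}\theta\le3\theta/4$. Therefore (2.3) gives

$$\|g-2x_k\|^2\le(1-\theta-\mu/4)+3\theta/4+(\theta+\mu)/4=1,$$

so $g\in S$.

Next, $\eta h\ge\frac12h^{4/3}$ and $\eta h\ge\frac12\mu^2w$. Combining these bounds with weights $3/4$ and $1/4$, and using (2.4) and (4.2), we obtain

$$Q(x_k-\bar x,g-\bar g)\ge\tfrac38h^{4/3}+\tfrac18\mu^2w-\tfrac14h^{4/3}-Nw^{2/3}h^{4/3}\ge\tfrac18\mu^2w.$$

In view of (4.3), the expression (2.1) is nonnegative. Lemma 2.5 now provides the required answer $g_k$.

By (4.4), the points $x_k$ differ from each other and from $u^\pm$. Lemma 2.6 extends $\Gamma^\pm$ to mappings $f^\pm$, and by (P) these define two problems with solutions $u^\pm$. The sequence $\{x_k\}$ is a run for both problems, with the same history and the same outputs. Each output is at distance at least $\epsilon$ from $u^+$ or from $u^-$. So for one of the two problems,

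$$\limsup_{k\to\infty}\|\hat x_k-u_*\|\ge\delta^{3/8}/6\ge\tfrac1{10}R^{5/8}\delta^{3/8}.\qquad ∎$$

## 5. PROOF OF THEOREM 1.3

We keep the normalization of Section 4 and begin with (i). Put

$$N=\lfloor(2\delta)^{-2/3}\rfloor,\qquad v=\delta/\sqrt{2N},\qquad w=Nv,\qquad n_k=\max\{k-k_0+N,0\}.$$

Then

$$8N^2w^2=4N^3\delta^2\le1,\qquad32Nw^2=16(N\delta)^2\le1. \tag{5.1}$$

Use the construction (4.1) for $k\le k_0$, with $c_{k,i}=vn_k$ if $k_0-N<i\le k_0+N$, and $c_{k,i}=0$ otherwise. The errors have norm at most $\delta$, and $\|x_0\|\le N\delta\le\delta^{1/3}$. We choose the answers so that the pairs $(x_k,g_k)$ together with $(0,0)$ form an admissible set and

$$\|g_k-2x_k\|^2\le n_k/N. \tag{5.2}$$

While $n_k=0$, take $g_k=2x_k$. For $n_k\ge1$, we apply Lemma 2.5 to the earlier pairs and $(0,0)$, with

$$S=B\big(2x_k,(n_k/N)^{1/2}\big)\cap(E_k+\mathbb R\xi_k).$$

Given $\lambda$, let $\bar n$ be the weighted mean of the numbers $n_j$, where the pair $(0,0)$ is assigned the value $0$. Lemma 2.7 applies to the vectors $\xi_k,\dots,\xi_{k_0+N}$, with $m\le2N$ and $h=v(n_k-\bar n)\le w$. By (5.2),

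$$\|b\|^2\le\bar n/N=n_k/N-h/w.$$

Take $\theta=0$ and $\eta^2=h/(2w)$. By (2.3), (2.4) and (5.1),

$$\|g-2x_k\|^2\le n_k/N-h/(2w)+16Nwh\le n_k/N,$$

$$Q(x_k-\bar x,g-\bar g)\ge\eta h-2Nh^2\ge0.$$

The double sum in (2.1) is nonnegative, so Lemma 2.5 provides $g_k$. The coordinate along $\xi_k$ shows that $x_k$ differs from $0$ and from all earlier points.

After stage $k_0$, choose the remaining vectors $\xi_i$ orthogonal also to $\Psi_{k_0}(H_{k_0})$. Lemma 2.6 and (P) give a problem with $u_*=0$, and we continue the run without errors. Since $\langle\hat x_{k_0},\xi_i\rangle=w$ for $k_0<i\le k_0+N$,

$$\|\hat x_{k_0}\|\ge w\sqrt N=N\delta/\sqrt2\ge\delta^{1/3}/5\ge\tfrac1{10}(R^2\delta)^{1/3}.$$

To prove (ii), put $\epsilon=\delta^{1/3}/2$. Let $J$ be a linear isometry of $X$ with $\langle Jx,x\rangle=0$ for all $x$. Such a map is obtained by splitting an orthonormal basis into pairs and rotating each pair. The set

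$$\{(x,2x+\epsilon^{-1}Jx):\|x\|\le\epsilon\}$$

is admissible. Extend it by Lemma 2.6, and take $u_*=x_0=0$. For $\|x\|\le\epsilon$ and every real $\tau$,

$$\|x-\tau f(x)\|\ge(1+4\epsilon^2)^{-1/2}\|x\|\ge\|x\|-4\epsilon^3=\|x\|-\delta/2.$$

Choose each error so that it increases the norm by $\delta$. Then $\|x_{k+1}\|\ge\|x_k\|+\delta/2$ whenever $\|x_k\|\le\epsilon$. Hence $\|x_k\|>\epsilon\ge\frac1{10}(R^2\delta)^{1/3}$ for infinitely many $k$. ∎

## 6. PROOF OF THEOREM 1.4

*Proof of* (i). Partition $B(0,M)$ into finitely many cells of diameter at most $\alpha\delta$. The method keeps a vector $s_A$ for each cell $A$, and its outputs are its iterates.

When $f(x_k)\in A$ for the first time, it sets $s_A=-\tau_0G(x_k)$, where $\tau_0=\alpha D^2/(4M^2)$. We denote this iterate by $p_A$. Whenever $f(x_k)\in A$, the method takes the step $s_A$ and then replaces $s_A$ by $s_A-2\delta M^{-1}G(x_{k+1})$.

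Put $a_A=p_A+s_A-u_*$. If $f(x_k)\in A$, then $\|x_k-p_A\|\le\delta$ by (1.2). Therefore, before the update,

$$\|x_{k+1}-u_*-a_A\|\le2\delta. \tag{6.1}$$

We claim by induction that $\|x_k-u_*\|\le D+2\delta$ and $\|a_A\|\le D$ throughout. For a new cell, Lemmas 2.1 and 2.2 give

$$\|a_A\|\le\big(1-D^2/(8R^2)\big)(D+2\delta)\le D.$$

The bound on $x_{k+1}$ follows from (6.1). By Lemma 2.4, each update replaces $\|a_A\|^2$ by at most $(1-2\delta/R)\|a_A\|^2+40\delta^2\le D^2$. This proves the claim.

The same estimate shows that $\limsup\|a_A\|^2\le20R\delta$ for each cell that is used infinitely often. There are finitely many cells, so (6.1) gives assertion (i). ∎

For (ii) we first construct a stable reference point. Put

$$K=3\cdot10^5(R/D)^2,\qquad r_n=2^{-n}D/14,\qquad\delta_n=r_n/K.$$

We use the following device. Let a method $\mathcal A$ have iterates $x_k$ and outputs $c_k=x_k+\Psi_k$. A *detour aimed at* $c_k+b$ replaces the step $\Phi_k$ by the two steps $\Psi_k+b$ and $\Phi_k-\Psi_k-b$. If each step has an error at most $\delta'$, then the intermediate point $z_k$ lies within $\delta'$ of $c_k+b$, and $\{x_k\}$ is a run of $\mathcal A$ with errors at most $2\delta'$.

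**Lemma 6.1.** *For each $n\ge0$ there is a method with the following properties, for every potential problem and every run with errors at most $\delta_n$. The iterates lie in $B(u_*,4D)$, the outputs lie in $B(u_*,3D/2-7r_n)$, and all but finitely many outputs lie in one ball of radius $r_n$.*

*Proof.* For $n=0$ use Proposition 2.3, noting that $3(R^2\delta_0)^{1/3}\le r_0$. Let $n\ge1$, and let $\mathcal A$ be the method for $n-1$. Put

$$r=r_n,\qquad\delta'=\delta_n,\qquad t=D/M,\qquad\eta=40r/t,\qquad\tau=\alpha r^2/(16\eta^2).$$

Then $\alpha\tau r/4\ge2\delta'$ and $2\alpha\tau\le1$.

The new method runs $\mathcal A$ with detours aimed at $c_k+o_k+tp_k$, where $o_0=p_0=0$. Its outputs at $x_k$ and $z_k$ are $c_k+o_k$ and $z_k-tp_k$, respectively. Write $g_k=f(z_k)$.

Certain indices, including $0$, are called *restarts*. Let $j\le k$ be the latest restart. On reaching $x_{k+1}$, the method computes

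$$o'=o_k+\Psi_k-\Psi_{k+1}-\Phi_k-\tau(g_k-g_j).$$

If $\|g_k-p_k\|\le\eta$ and $\|o'\|\le6r$, it sets $o_{k+1}=o'$ and $p_{k+1}=p_k$. Otherwise $k+1$ is a restart and $o_{k+1}=0$. In that case $p_{k+1}=g_k$ if $\|g_k-p_k\|>\eta$, and $p_{k+1}=p_k$ if not.

By induction, $\|o_k\|\le6r$ and $\|p_k\|\le M$, and the first two properties hold.

The point $c_{k+1}+o'+tp_k$ lies within $\delta'$ of $z_k-\tau(g_k-g_j)$. Suppose that $\|z_k-z_j\|\le r/2$ and $\|g_k-p_k\|\le\eta$. Then $\|g_k-g_j\|\le2\eta$, and (1.2) and Lemma 2.2 give

$$\|c_{k+1}+o'+tp_k-z_j\|\le r/2-\delta'. \tag{6.2}$$

Hence $\|z_k-z_j\|\le r/2$ until the next restart. If $j$ is the last restart, all later outputs lie in $B(z_j-tp_j,r)$. It remains to show that there are finitely many restarts.

Choose $c$ and $k_1$ such that $\|c_k-c\|\le2r$ for $k\ge k_1$. Then $v_k=z_k-c-tp_k$ satisfies $\|v_k\|\le10r$ for these $k$. The function

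$$W(z)=\langle f(z),z-c\rangle-F(z)-\tfrac t2\|f(z)\|^2$$

is bounded on $B(u_*,4D)$. After its first change, $p_k$ equals $f(\bar z)$ for an earlier detour point $\bar z$. Suppose that $k\ge k_1$ and that $\Delta=g_k-p_k$ has norm greater than $\eta$. The subgradient inequality at $\bar z$ gives

$$W(z_k)-W(\bar z)\le\langle\Delta,v_k\rangle-\tfrac t2\|\Delta\|^2\le-10r\eta.$$

So $p_k$ changes only finitely many times.

Let $j\ge k_1$ be a restart after the last change. Then $\|z_j-c_j-tp_j\|\le\delta'$, and (6.2) gives

$$\|o'\|\le r/2+\|c_{k+1}-c_j\|\le6r$$

at each subsequent step. Thus no further restart occurs. ∎

*Proof of* (ii). By (1.1), there is $n$ with $2\delta\le\delta_n<4\delta$. Put $\eta=5K\delta$, so that $r_n+\delta\le\eta\le R$. Run the method of Lemma 6.1 with detours aimed at $c_k+o_k$, where

$$o_0=0,\qquad o_{k+1}=P_{B(0,3D/2)}\big(o_k-\eta M^{-1}G(z_k)\big).$$

The outputs are $c_k+o_k$ and $z_k$. All the points $z_k$ lie in $B(u_*,4D)$.

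There is a point $c$ with $\|c_k-c\|\le r_n$ for all large $k$, and necessarily $\|u_*-c\|\le3D/2$. Put $a_k=c+o_k-u_*$. For large $k$, both outputs lie within $\eta$ of $u_*+a_k$. Lemma 2.4 and the nonexpansiveness of the projection give

$$\|a_{k+1}\|^2\le(1-\eta/R)\|a_k\|^2+10\eta^2.$$

The upper limit of the output error is therefore at most $(10R\eta)^{1/2}+\eta\le10^4(R/D)(R\delta)^{1/2}$. ∎

*Proof of* (iii). Normalize as in Section 4. Let $\xi,e$ be orthonormal, and put $\epsilon=\sqrt\delta/2$, $u^\pm=\pm\epsilon e$ and

$$F^\pm(x)=\max\big\{\|x\|^2+|\langle x,\xi\rangle|,\ \tfrac12\|x-u^\pm\|^2+\epsilon^2\big\}.$$

These functions are strongly convex with constant $1$ and have minimizers $u^\pm$. Their subgradients have norm at most $2$ on $B(u^\pm,4D)$. Choose selections $f^\pm$ of $\partial F^\pm$ with $f^\pm(u^\pm)=0$.

The first term of the maximum exceeds the second by $\frac12\|x+u^\pm\|^2+|\langle x,\xi\rangle|-\delta/2$. Hence $f^+=f^-$ on the set $\{x:|\langle x,\xi\rangle|\ge\delta\}$. Start from $x_0=\delta\xi$ and use errors $\pm\delta\xi$ to keep the run in this set. Both problems then produce the same outputs. For one of them, the upper limit of the error is at least $\epsilon\ge\frac13(R\delta)^{1/2}$. ∎
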